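\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{[\![#1]\!]}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{The Price of Passive Data Collection under Partial Observability,\\ and How Few Rounds Remove It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the state of a controlled system is visible, fixing the logging policy in advance can turn a polynomial sample complexity into an exponential one. We ask what passivity costs when the state is hidden, and how many rounds of data collection avoid this cost. We consider all environments of rank at most $S$, which include every time-homogeneous partially observable Markov decision process with $S$ states, and we make no observability assumption. With horizon $H$, and up to absolute additive constants in the exponents, the best active learner needs $H^{2S}$ episodes and the best passive learner needs $H^{4S}$. Passivity therefore squares the sample complexity. Two rounds still need $H^{8S/3}$ episodes. Our main result is that $K$ rounds bring the sample complexity down to $H^{2S(1+\theta_K)}$, where $\theta_K=\min\{K^{-1/2},\,2\ln(K+1)/K\}$. Thus a number of rounds that is independent of the rank, the horizon and the accuracy removes any prescribed fraction of the gap between the two exponents. The exact exponent for intermediate $K$ remains open.
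\end{abstract}

\section{Introduction}

In batch reinforcement learning (RL), a learner has to produce a good policy from logged trajectories. Data collection is \emph{passive} if the learner chooses the logging policy once, and \emph{active} if it may revise this choice after every episode. \citet{xiao} measured the distance between these regimes in Markov decision processes (MDPs). With $S$ states, $A$ actions and horizon $H$, active learning has polynomial sample complexity, whereas the best passive design needs roughly $A^{\min(S,H)}$ episodes. They also suggested that, in richer problems, another complexity parameter should take the place of $S$.

In many applications where a logging policy needs prior approval, the state of the system, such as that of a patient or a student, is hidden. It is also often possible to ask for approval a few times. This raises two questions. What does passivity cost when the state is hidden? How many rounds of data collection does it take to avoid the cost?

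Existing results on partially observable MDPs (POMDPs) point in opposite directions. If the number of states grows with $H$, then active learners also need exponentially many episodes in $H$ \citep{kal}, a rate that random actions already attain \citep{kmn}. This suggests that passivity is nearly free. If the observations are assumed to reveal enough about the state, active learning is polynomial \citep{jin,liu,chen}. These classes contain MDPs, which suggests that passivity is ruinous. Neither line of work covers a system with few hidden states, a long horizon and arbitrary observations.

We study this case, with the \emph{rank} of the environment as the complexity parameter. Let $N_K$ be the number of episodes needed with $K$ rounds for environments of rank at most $S$. Keeping only the exponent of $H$, and ignoring absolute additive constants in it, we prove
\[
N_1\approx H^{4S},\qquad N_2\gtrsim H^{8S/3},\qquad N_K\lesssim H^{2S(1+\theta_K)},\qquad N_\infty\approx H^{2S},
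\]
where
\begin{equation}\label{eq:theta}
\theta_K=\min\left\{\frac1{\sqrt K},\ \frac{2\ln(K+1)}{K}\right\}.
\end{equation}
So passivity squares the sample complexity. For large $S$, a second round gives a strictly better exponent than one round and a strictly worse one than full adaptivity. A constant number of rounds gets within any power $1+\alpha$ of the active sample complexity, and $O(S\log S)$ rounds match it up to a polynomial of absolute degree. This contrasts with linear MDPs, where no constant number of rounds gives polynomial sample complexity \citep{huang}.

The main work is in the upper bound for $K$ rounds. The learner cannot tell which hidden states it has reached, so it cannot explore them in layers. Standard elliptical potential arguments certify progress in one direction at a time, which makes the number of rounds grow with $S$. We show that whenever a fitted model extrapolates badly to long horizons, it already predicts correctly how to improve the data in many directions at once. The resulting gain in log-volume is quadratic in the excess exponent of the error.

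Our bounds identify exponents of $H$. Their constants depend on $S$ and $A$ and are not optimized, and we do not consider computation.

\section{Notation and Background}

\paragraph{Environments}
Let $\mathcal O$ and $\mathcal A$ be sets of $O$ observations and $A\ge2$ actions. In each step the environment emits an observation $o$, the agent takes an action $a$, and the reward is $r(o,a)\in[0,1]$. The function $r$ is known; unknown rewards can be made part of the observation. A \emph{word} is a finite sequence over $\Sigma=\mathcal O\times\mathcal A$. We identify an environment with the function $f$ for which $f(w)$ is the probability of the observations in $w$ when the actions in $w$ are taken. Policies may be randomized and history-dependent. We write $v^\pi$ for the expected total reward of $\pi$ over $H$ steps, and $v^*=\max_\pi v^\pi$.

The \emph{rank} of $f$ is the rank of the infinite Hankel matrix $(f(ww'))_{w,w'}$. An environment of rank $n$ has a \emph{minimal realization} \citep{cp}:
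\[
f(w)=\mu M(w)u,\qquad M(c_1\cdots c_t)=M(c_1)\cdots M(c_t)\in\mathbb R^{n\times n},
\]
in which the rows $\mu M(w)$ span $\mathbb R^n$ and so do the columns $M(w)u$. These environments are the time-homogeneous predictive state representations \citep{psr}. A system with $S$ hidden states, emissions $\PP(o|s)$ and transitions $\PP(s'|s,o,a)$ has rank at most $S$: take $M(o,a)_{ss'}=\PP(o|s)\PP(s'|s,o,a)$. This includes all time-homogeneous MDPs and POMDPs with $S$ states.

\paragraph{Experiments}
A \emph{stopping policy} of length at most $T$ is a policy that may stop before any step and takes at most $T$ steps. Let $\pi(w)$ be the probability that it takes the actions in $w$ and then stops, when it is shown the observations in $w$. An \emph{experiment} is a real function $m$ on words with $|m|\le\pi$ for some stopping policy $\pi$. The experiments of length at most $T$ form a compact, convex, symmetric set $\cX_T$. It contains the indicator of each word of length at most $T$, including the indicator $\one$ of the empty word.

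We extend functions on words linearly, so $f(m)=\sum_w m(w)f(w)$, and likewise for $M(m)$. Then $f(m)$ is the mean of $m(W)/\pi(W)\in[-1,1]$, where $W$ is the word obtained by running $\pi$. Running two experiments in succession gives the product $(mm')(w)=\sum_{w=w'w''}m(w')m'(w'')$. Hence $\cX_T\cX_{T'}\subset\cX_{T+T'}$.

\section{Batch Policy Optimization}

We adapt the notion of soundness of \citet{xiao}.

\begin{definition}[$(\eps,\delta)$-sound learner]
A learner is $(\eps,\delta)$-sound if, in every environment of rank at most $S$, its output $\hat\pi$ satisfies $v^{\hat\pi}\ge v^*-\eps$ with probability at least $1-\delta$.
\end{definition}

\paragraph{Data collection mechanisms}
In one \emph{round}, the learner lists stopping policies of any lengths. Each is run for one independent episode, and the learner then sees the trajectories. The list may depend on earlier rounds and on internal randomness. Passive data collection has $K=1$ round, while active data collection ($K=\infty$) has no limit on the number of rounds.

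The \emph{sample complexity} $N_K$ is the smallest $N$ such that, for every reward function, some $(\eps,\delta)$-sound learner uses at most $K$ rounds and at most $N$ episodes in total.

\section{Lower Bounds}

\begin{theorem}[Sample complexity with one, two and unlimited rounds]\label{thm:lb}
Let $S\ge6$, $A\ge2$, $H\ge128S$, $O\ge250S\ln H$, $\eps\le1/600$ and $\delta\le1/4$. There is $c>0$, depending only on $S$, such that
\[
N_1\ge \frac{cH^{4S-12}}{\eps^2},\qquad
N_2\ge \frac{cH^{8S/3-14}}{\eps^2},\qquad
N_\infty\ge \frac{cH^{2S-8}}{\eps^2}.
\]
\end{theorem}

The hard instances consist of two slowly advancing combination locks of the kind introduced by \citet{dann}. Their lengths are $l_1$ and $l_2$, and each has its own key. A passage through a lock of length $l$ without the key weakens the reward signal by a factor of about $H^l$. It therefore multiplies the number of episodes needed by $H^{2l}$.

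We connect the locks so that the second one affects rewards only through routes such as $1,2,1$, and the optimal policy depends on whether the route $1,2,2,1$ exists. A passive learner must cross each lock twice without its key. A two-round learner must either find the second key in its first round, or cross the second lock twice without that key. These options involve $2l_1+l_2$ and $2l_2$ levels, which balance at $4S/3$. All proofs are in the appendix.

\begin{remark}
The instances have at most $S$ hidden states, with transitions that depend on the current observation. Appending the observation to the state makes them POMDPs in the usual sense, still of rank at most $S$. Our exponents are thus sharp in terms of the rank. We do not claim that they are sharp in terms of the number of states of a POMDP whose transitions ignore the observation.
\end{remark}

\section{Upper Bounds}\label{sec:ub}

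Our learner is a plug-in method. It maintains finite sets $D$ and $E$ of prefix and suffix experiments, both initially $\{\one\}$. It uses at most $S^2$ rounds. Let $T_0=4S^2$ and $T_i=R^iT_0$, where the integer $R$ depends only on $S$. Let $I$ be the largest integer with $4S^2T_I\le H$. Each round has three steps.
\begin{enumerate}
\item For every $d\in D$, $e\in E$ and $0\le t\le2T_0$, collect episodes that run the policy of $d$, then $t$ uniformly random actions, then the policy of $e$.
\item Fit an environment $\hat f$ of rank at most $S$ to these episodes, as in Lemma~\ref{lem:fit}.
\item For every $0\le i\le I$ and $1\le j\le S$, find $d_1,\dots,d_j\in D\cX_{T_i}$ and $e_1,\dots,e_j\in\cX_{T_i}E$ that maximize $|\det(\hat f(d_pe_q))_{p,q\le j}|$. Then add all these prefixes to $D$ and all these suffixes to $E$.
\end{enumerate}
The output is an optimal policy of the last fitted environment.

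\begin{theorem}\label{thm:ub}
For all $S\ge1$ and $A\ge2$ there is $C$ such that the following holds for all $K\ge1$, $H\ge16S^4$, $O\ge1$ and $\eps,\delta\in(0,1)$. With at most $K$ rounds and
\[
\frac{C\,O\ln(2O)\,H^{2S(1+\theta_K)+11}\ln(2/\delta)}{\eps^2}
\]
episodes, each of length at most $H$, the learner above is $(\eps,\delta)$-sound. Here $\theta_K$ is given by \eqref{eq:theta}.
\end{theorem}

Theorems~\ref{thm:lb} and~\ref{thm:ub} together give the price of passivity.

\begin{corollary}\label{cor:price}
Fix $A\ge2$, $\eps\le1/600$ and $\delta\le1/4$, and let $O=\lceil250S\ln H\rceil$. Let $H\to\infty$ and then $S\to\infty$. Every limit point of $\ln N_K/\ln N_\infty$ equals $2$ if $K=1$, lies in $[4/3,\,1+1/\sqrt2]$ if $K=2$, and lies in $[1,1+\theta_K]$ for every $K$. Moreover, if $S\ge6$ and $K\ge8S\ln S$, then $N_K\le H^{2S+14}$ for all large $H$.
\end{corollary}

The proof of Theorem~\ref{thm:ub} follows the error of $\hat f$ through the time scales $T_0,\dots,T_I$. Suppose that at one scale exactly $k$ singular values of the Hankel matrix lie far above the error. They define a $k$-dimensional subsystem on which $f$ and $\hat f$ nearly agree. Suppose also that this subsystem amplifies vectors by $R^a$ over the next scale, where $a\le k$.

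An error can be amplified by the subsystem, then by the other $S-k$ dimensions, and then by the subsystem again. It therefore grows by at most about $R^{S-k+2a}\le R^{S+a}$. On the other hand, amplification by $R^a$ requires further directions that are amplified by about $R^{a-1},R^{a-2},\dots$. Counting prefixes and suffixes, the Hankel determinant grows by $R^{a^2}$. This growth lies above the error, so Step 3 secures it for the next round. Over all rounds the determinant can grow by at most about $H^{S^2}$. In some round, therefore, $a$ averages at most $S/\sqrt K$. Weighting the singular values gives the second term in \eqref{eq:theta}.

\section{Related Work}

The question we study comes from \citet{xiao}. \citet{zanette} separates passive from active learning under linear function approximation. \citet{huang} and \citet{johnson} show, in linear settings, that polynomial sample complexity needs a number of rounds that grows with the size of the problem. These works all assume that the state is observed.

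For POMDPs and predictive state representations, \citet{jin}, \citet{liu} and \citet{chen} give active algorithms whose sample complexity depends on a revealing or conditioning parameter. The spectral method of \citet{hkz} similarly depends on a smallest singular value. Our bounds involve no such parameter, and our concern is the number of rounds.

The closest bounds in form are those of \citet{dann}, for agnostic policy search in MDPs of rank $d$. They extrapolate from short, uniformly random episodes by the Cayley--Hamilton theorem. Their upper bound scales as $H^{4d}$ and their lower bound as $H^{\Omega(d)}$, so the two do not separate passive from active learning. We take the slowly advancing lock from their work. Our separations come from forcing repeated passages through two such locks.

Growing sets of prefixes and suffixes is a classical idea in automata learning \citep{angluin,beimel}. Submatrices of maximal volume are a standard tool for low-rank approximation \citep{gt}. We rely on an inequality of \citet{bochi} for the joint spectral radius. Uniform polynomial growth of matrix products was conjectured by \citet{ew}, and such a bound is established by \citet{cs}. The estimate $s_1\le CR^{n-1}$ in Proposition~\ref{prop:axes} is the analogue for products chosen by a policy. Our argument also needs the control of all the other axes that this proposition provides.

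\section{Conclusion}

In environments of bounded rank, passive data collection squares the sample complexity, up to a polynomial of absolute degree. Two rounds recover part of this loss but not all of it, and a constant number of rounds recovers any prescribed fraction of it in the exponent. We have not determined the exponent when $K\ge2$ is small compared with $S\log S$. In particular, we do not know whether the power $4/3$ is attainable with two rounds, or whether three rounds already attain the active exponent.

\appendix
\section*{Appendix}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $S$ and may change between lines. We write $x\asymp y$ for $cy\le x\le Cy$, and $|\cdot|$ for the largest absolute entry. Matrices act on row vectors from the right. A norm on row vectors and its operator norm share a symbol.

\section{A bound on the growth of matrix products chosen by a policy}

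Fix $T$, and call a word of length at most $T$ a \emph{block}. A \emph{$t$-block strategy} runs $t$ stopping policies of length at most $T$ in succession, each chosen as a function of the earlier blocks. Its weight $\pi(\bw)$ on a tuple $\bw$ of blocks is the product of the $t$ individual weights. A mixture of strategies is again a strategy, by conditioning on the past. For a matrix-valued function $\Phi$ of $t$ blocks, let
\[
\br{\Phi}_\rho=\sup_\pi\sum_{\bw}\pi(\bw)\rho(\Phi(\bw)),\qquad
Z(\Phi)=\Big\{\sum_{\bw}m(\bw)\Phi(\bw):\ |m|\le\pi\text{ for some strategy }\pi\Big\}.
\]
Without a subscript, $\br{\cdot}$ uses $|\cdot|$. The set $Z(\Phi)$ is compact, convex and symmetric.

We define the product $(\Phi\Phi')(\bw,\bw')=\Phi(\bw)\Phi'(\bw')$, and we regard a constant matrix as a function of zero blocks. This product is associative and distributive. Conditioning on $\bw$ gives $\br{\Phi\Phi'}_\rho\le\br{\Phi}_\rho\br{\Phi'}_\rho$.

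\begin{lemma}\label{lem:basic}
For functions with $n\times n$ values,
\[
\sup_{z\in Z(\Phi)}\rho(z)\le\br{\Phi}_\rho\le n^2\sup_{z\in Z(\Phi)}\rho(z),\qquad
Z(\Phi)Z(\Phi')\subset Z(\Phi\Phi')\subset n^2\conv\big(Z(\Phi)Z(\Phi')\big).
\]
\end{lemma}
\begin{proof}
The left-hand relations are immediate. By Auerbach's lemma, $\rho\le\sum_{i\le n^2}|\lambda_i|$ for some linear functionals with $|\lambda_i|\le\rho$. Taking $m=\pi\operatorname{sign}\lambda_i(\Phi)$ for each $i$ gives the first bound.

An element of $Z(\Phi\Phi')$ has the form $\sum_{\bw}\pi(\bw)\Phi(\bw)z_{\bw}$ with $z_{\bw}\in Z(\Phi')$. Choose from $Z(\Phi')$ a basis of its span that has maximal volume. By Cramer's rule, each $z_{\bw}$ has coefficients in $[-1,1]$ in this basis. Expanding gives the second bound.
\end{proof}

A \emph{system} of dimension $n$ is a function $F$ of one block, with $n\times n$ values, that maps the empty word to the identity. Since blocks may be empty, $Z(F^t)$ and $\br{F^t}_\rho$ are nondecreasing in $t$. We call $F$ \emph{$R$-stable} if $\sup_j2^{-j}\br{F^{jR}}<\infty$.

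We use the following published result. The joint spectral radius of a bounded set $Z$ of operators is $\lim_j\sup_{z\in Z^j}\|z\|^{1/j}$.

\begin{lemma}[{\citealp[Theorem A]{bochi}}]\label{lem:bochi}
For each $q$ there is $C_q\ge1$ with the following property. Let $Z$ be a bounded set of operators on a $q$-dimensional normed space, with joint spectral radius $\varrho$. Then every element of $Z^q$ has norm at most $C_q\,\varrho\,\sup_{z\in Z}\|z\|^{q-1}$.
\end{lemma}

\begin{lemma}[Doubling]\label{lem:double}
If $F$ is an $R$-stable system of dimension $n\le2S$ and $R\ge n^2$, then $Z(F^{2R})\subset C\,Z(F^R)$.
\end{lemma}
\begin{proof}
Let $b=\lfloor R/n^2\rfloor$ and $Z=Z(F^b)$. Since $Z^j\subset Z(F^{jR})$, the joint spectral radius of $Z$ is at most $2$. Let $\Lambda=4\max_{q\le n^2}C_q$, and let $\mathcal U$ be the closed convex hull of $\bigcup_{j\ge0}\pm\Lambda^{-j}Z^j$. This is the unit ball of a norm on a space of some dimension $q\le n^2$.

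Right multiplication by an element of $Z$ has norm at most $\Lambda$ on this space. By Lemma~\ref{lem:bochi}, right multiplication by an element of $Z^q$ has norm at most $\Lambda^q/2$. The generators with $j\ge q$ therefore lie in $\mathcal U/2$, and $\mathcal U$ is generated by those with $j<q$. Hence $\mathcal U\subset Z(F^R)$. Finally $2R\le4n^2b$, so Lemma~\ref{lem:basic} gives $Z(F^{2R})\subset C\conv(Z^{4n^2})\subset C\,\mathcal U$.
\end{proof}

Let $M$ come from a minimal realization of an environment. The matrix $M(m)$ is a linear function of finitely many numbers $f(wmw')\in[-1,1]$, so it is bounded over all experiments $m$. Also $Z(M^t)=M(\cX_{tT})$, because a run can be cut after every $T$ steps. Thus $M$ is $R$-stable for all $R$ and $T$. Lemma~\ref{lem:double} with blocks of length one gives
\begin{equation}\label{eq:double}
M(\cX_{2T})\subset C\,M(\cX_T)\qquad\text{for all }T\ge T_0=4S^2.
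\end{equation}
The same holds for a direct sum of two such realizations. We may therefore apply \eqref{eq:double} to the difference of two environments.

\begin{proposition}\label{prop:axes}
Let $F$ be an $R$-stable system of dimension $n\le S$, with $R\ge n^2$. Let $\rho$ be a norm with unit ball $\cB$ and $\br{F}_\rho\le\Lambda$, and let $\cB^+=\conv(\cB\,Z(F^R))$. There are coordinates and numbers $s_1\ge\dots\ge s_n\ge1$ such that, up to constant factors, $\cB$ is the unit cube and $\cB^+$ is the box $\prod_j[-s_j,s_j]$. They satisfy
\[
\br{F^{2R}}_\rho\le Cs_1,\qquad s_n\le C,\qquad s_j\le CR\,s_{j+1}\quad(j<n).
\]
In particular $s_j\le CR^{n-j}$. The constants depend on $S$ and $\Lambda$ but not on $R$. The same holds for column vectors, with $\cB^+=\conv(Z(F^R)\cB)$.
\end{proposition}
\begin{proof}
The coordinates come from simultaneously diagonalizing the John ellipsoids of $\cB\subset\cB^+$. Let $\rho^+$ be the norm with unit ball $\cB^+$. Lemma~\ref{lem:double} gives $\cB^+Z(F^R)\subset\conv(\cB Z(F^{2R}))\subset C\cB^+$. By Lemma~\ref{lem:basic}, $\br{F^{2R}}_\rho\le Cs_1$ and $\br{F^t}_{\rho^+}\le C$ for $t\le R$. For $x\in\cB$ and $z\in Z(F^R)$ we get $\rho^+(xz)\le C\rho^+(x)\le C/s_n$. These points generate $\cB^+$, so $s_n\le C$.

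Fix $j<n$ and put $\gamma=s_{j+1}/s_j$. Let $P$ be the projection onto the first $j$ coordinates, and let $Q$ be the complementary projection. We have $\rho(xQ)\le Cs_{j+1}\rho^+(x)$ and $\rho^+(xP)\le C\rho(x)/s_j$. Hence $B=QFP$ satisfies $\br{B}_{\rho^+}\le C\gamma$. The function $\tilde F=F-B$ satisfies $Q\tilde F^tP=0$ and
\[
\tilde F^t=F^t-\sum_{i<t}\tilde F^iBF^{t-1-i}.
\]
We may assume that $R\gamma$ is below a small constant, since otherwise we are done. The identity then gives $\max_{t\le R}\br{\tilde F^t}_{\rho^+}\le C$, and hence $\br{QF^RP}_{\rho^+}\le CR\gamma$. For $x\in\cB$ and $z\in Z(F^R)$,
\[
\rho^+(xzP)\le\rho^+(xPzP)+\rho^+(xQzP)\le C/s_j+CR\gamma\le CR\gamma .
\]
So the nonzero projection $P$ has $\rho^+(P)\le CR\gamma$, which forces $R\gamma\ge c$. For columns, reverse all products.
\end{proof}

Write $s_1=R^a$. If $R$ exceeds a suitable constant, then $0\le a\le n$. Since $s_j\ge\max\{1,cR^{a-j+1}\}$,
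\begin{equation}\label{eq:volume}
s_1\cdots s_n\ \ge\ cR^{\sum_{i\ge0}\max\{a-i,0\}}\ \ge\ cR^{a^2/2}.
\end{equation}

\section{Lower Bound Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $U=2\lceil30S\ln H\rceil$, $p=8S/H$ and $\Delta=300\eps\le1/2$. We use $4U\le O$ observations $(i,j,b)\in\{1,2\}\times\{1,\dots,U\}\times\{0,1\}$, and the reward is $b$. Two of the actions are called $0$ and $1$. There are two keys $\phi_1,\phi_2\in\{0,1\}^U$.

The hidden states are \emph{start}, \emph{bonus}, \emph{dead}, and two chains with $l_1$ and $l_2$ levels, where $l_1+l_2\le S-3$. Every state emits a uniform observation, except that \emph{bonus} sets $b=1$ with probability $(1+\Delta)/2$. The environments $f_0$ and $f_1$ begin in \emph{start} and move as follows.
\begin{itemize}
\item From \emph{start}, action $0$ leads to the first level of chain 1. Other actions lead to \emph{bonus} with a probability $\beta$ fixed below, and otherwise to \emph{dead}.
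\item At a level of chain $i$, if the observation is $(i,j,b)$ and the action differs from $\phi_i(j)$, the next state is \emph{dead}. We call this a failed check. In all other cases the state advances with probability $p$ and otherwise stays.
\item Advancing from the end of chain 1 leads to \emph{bonus} or to the first level of chain 2, with probability $1/2$ each.
\item Advancing from the end of chain 2 leads to the first level of chain 1 with probability $1/2$. Otherwise it leads to the first level of chain 2 in $f_1$, and to \emph{dead} in $f_0$.
\item \emph{Bonus} leads to \emph{dead}, which is absorbing.
\end{itemize}
A third environment $f_\circ$ moves to \emph{dead} instead of entering chain 2, so it does not depend on $\phi_2$. All three have rank at most $S$.

Let $\zeta$ be the random path of hidden states in $f_1$ after action $0$ when no check fails, and let $\tau$ be the time at which it reaches \emph{bonus}. We say that $f_1$ accepts every path, that $f_0$ accepts those that never traverse chain 2 twice in a row, and that $f_\circ$ accepts those that avoid chain 2. For $h\in\{0,1\}$, let $q_h=\PP(\tau\le H,\ f_h\text{ accepts }\zeta)$. The route $1,2,2,1$ has probability $1/16$, and its expected time in the chains is at most $H/4$. Markov's inequality gives $q_1-q_0\ge1/32$. Set $\beta=(q_0+q_1)/2$.

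The value of a policy is $H/2$ plus $\Delta/2$ times its probability of visiting \emph{bonus} by time $H$. After action $0$, the largest such probability in $f_h$ is $q_h$. Thus action $0$ is the correct first action in $f_1$ and is wrong in $f_0$. A policy whose first action is wrong with probability at least $1/2$ loses at least $\Delta/256>\eps$.

Draw the keys uniformly. Let $\PP_h$ be the joint law, under $f_h$, of the keys, the learner's randomness and the data. For a sound learner, $\PP_0$ and $\PP_1$ must be at total variation distance at least $1/2$.

\medskip\noindent\underline{Claim:}
Let $f,f'$ be two of the three environments, and let $J\subset\{1,2\}$. Suppose that every path accepted by exactly one of them makes at least $l\le2S$ visits to levels of the chains in $J$, where a visit lasts until the state advances. Fix a stopping policy and the keys outside $J$. Then the relative entropy between the laws of one episode under $f$ and $f'$, averaged over the keys in $J$, is at most $C\eps^2H^{-2l}$.

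\begin{proof}[Proof of the claim]
Take as reference the law of an episode with independent uniform observations. The densities $L,L'$ with respect to it lie in $[1/2,3/2]$, and they agree unless the first action is $0$. In that case
\[
L=1+\Delta\,\EE_\zeta\big[\mathbb I\{f\text{ accepts }\zeta\}\,\chi_\zeta\,(2b_\tau-1)\big],
\]
where $\chi_\zeta$ indicates that the episode lasts until $\tau$ and passes every check along $\zeta$. Let $\Gamma$ be the set of paths accepted by exactly one of $f,f'$. Expectations below are over the reference law and the keys in $J$. The averaged relative entropy is at most $2\EE(L-L')^2$, and Minkowski's inequality gives
\[
\big(\EE(L-L')^2\big)^{1/2}\le\Delta\,\EE_\zeta\big[\mathbb I\{\zeta\in\Gamma\}(\EE\chi_\zeta)^{1/2}\big].
\]

Fix a path that spends $t$ steps in the chains in $J$, and consider the first $\min(t,U/2)$ of these steps. At each of them, with conditional probability at least $1/4$, the observation checks a key bit that was not checked at the earlier ones. Under the reference law the episode is independent of these bits. Therefore $\EE\chi_\zeta\le(7/8)^{\min(t,U/2)}$.

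Given the route, the durations of the visits are independent geometric variables $G$ with parameter $p$, and $\EE(7/8)^{G/2}\le16p\le1$. The right-hand side above is thus at most $\Delta\big((16p)^l+(7/8)^{U/4}\big)$. Since $(7/8)^{U/4}\le H^{-2S}$, the claim follows.
\end{proof}

We now apply the chain rule to a learner that uses at most $N$ episodes.

\emph{One round.} The logging policies are independent of both keys. Take $l_1+l_2=S-3$. The claim with $J=\{1,2\}$ and $l=2l_1+2l_2$ gives $\KL(\PP_0,\PP_1)\le CN\eps^2H^{-(4S-12)}$.

\emph{Two rounds.} Take $l_1=\lfloor(S-3)/3\rfloor$ and $l_2=2l_1$. Let $\mathbb Q_h$ be the law obtained by running the first round in $f_\circ$ and the second in $f_h$. The claim with $J=\{1,2\}$ and $l=2l_1+l_2$ gives $\KL(\mathbb Q_h,\PP_h)\le CN\eps^2H^{-8l_1}$. Under $\mathbb Q_0$, the policies of the second round are independent of $\phi_2$. The claim with $J=\{2\}$ and $l=2l_2$ therefore gives the same bound for $\KL(\mathbb Q_0,\mathbb Q_1)$. Note that $8l_1\ge8S/3-14$.

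\emph{Unlimited rounds.} Take $l_1=1$ and $l_2=S-4$. Under $f_\circ$, all logging policies are independent of $\phi_2$. The claim with $J=\{2\}$ and $l=l_2$ gives $\KL(\PP_\circ,\PP_h)\le CN\eps^2H^{-(2S-8)}$ for both values of $h$.

In each case, if $N$ is below the stated bound, then Pinsker's inequality and the triangle inequality put $\PP_0$ and $\PP_1$ at distance less than $1/2$. The learner is then not sound.
\end{proof}

\section{Upper Bound Proofs}

Let $D$ and $E$ be finite sets of experiments that contain $\one$. Write $D_T=D\cX_T$ and $E_T=\cX_TE$, and let
\[
\|g\|_T=\sup_{d\in D_T,\,e\in E_T}|g(de)| .
\]
We first specify the fit in Step 2, which is a minimum distance estimator \citep{yatracos}.

\begin{lemma}\label{lem:fit}
Let $\eta,\delta'\in(0,1)$. Suppose that Step 1 collects $C\eta^{-2}\big(O\ln(2O)+\ln(|D||E|/\delta')\big)$ episodes for each triple $(d,e,t)$, where $C$ depends on $S$ and $A$. Then one can choose an environment $\hat f$ of rank at most $S$ such that $\|\hat f-f\|_{T_0}\le\eta$ with probability at least $1-\delta'$.
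\end{lemma}
\begin{proof}
Let $\mathcal G_t$ be the set of functions $w\mapsto\operatorname{sign}(xM(w)y)$ on $\Sigma^t$, as $x$, $y$ and the matrices $M(c)$ range over dimension $2S$. By Warren's bound \citep[see][]{gj}, $m$ polynomials of degree at most $g$ in $l\le m$ variables have at most $(8\mathrm egm/l)^l$ sign patterns in $\{-1,0,1\}^m$. For $l>m$ there are at most $3^l$. Hence $\ln|\mathcal G_t|\le CO\ln(2O)$ for $t\le2T_0$.

Let $W_1,W_2,W_3$ be the three parts of an episode, and let $\pi_d,\pi_e$ be the policies of $d,e$. For $\psi\in\mathcal G_t$, the variable
\[
A^t\,\frac{d(W_1)}{\pi_d(W_1)}\,\psi(W_2)\,\frac{e(W_3)}{\pi_e(W_3)}
\]
is bounded by $A^t$ and has mean $\sum_{w\in\Sigma^t}\psi(w)f(dwe)$. By Hoeffding's inequality, with probability $1-\delta'$ all these means are estimated within $\eta'=\eta/(4T_0+2)$.

Let $\hat f$ be any environment of rank at most $S$ that matches all the estimates within $\eta'$, or an arbitrary one if there is none. The sign of $w\mapsto(\hat f-f)(dwe)$ belongs to $\mathcal G_t$, so $\sum_{w\in\Sigma^t}|(\hat f-f)(dwe)|\le2\eta'$. Experiments are bounded by one, so summing over $t\le2T_0$ finishes the proof.
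\end{proof}

Consider the matrix $(f(de))_{d\in D_T,e\in E_T}$. Let $\sigma_j(T)$ be its distance, in the supremum norm, from the matrices of rank less than $j$. These numbers play the role of singular values. They are nondecreasing in $D$, $E$ and $T$, and they change by at most $\|f'-f\|_T$ when $f$ is replaced by $f'$. Let $V_j(T)$ be the largest absolute value of a $j\times j$ minor, with $V_0=1$.

\begin{lemma}\label{lem:minor}
If $f$ has rank at most $S$, then $V_j\asymp\sigma_1\cdots\sigma_j$. A submatrix $G$ that attains $V_j>0$ satisfies $|G^{-1}|\le C/\sigma_j$ and is at distance at least $c\sigma_j$ from the singular matrices.
\end{lemma}
\begin{proof}
Write $f(de)=x_dy_e$ with $x_d=\mu M(d)$ and $y_e=M(e)u$. Replace the convex hulls of $\{x_d\}$ and $\{y_e\}$ by their John ellipsoids, and let $\varsigma_j$ be the singular values of the resulting Euclidean pairing. Multilinearity gives $V_j\asymp\varsigma_1\cdots\varsigma_j$. Truncating the singular value decomposition gives $\sigma_j\le C\vars_j$. By Cramer's rule, $|G^{-1}|\le V_{j-1}/V_j\le C/\varsigma_j$. So $G$ is at distance at least $c\varsigma_j$ from the singular matrices, and $\sigma_j\asymp\varsigma_j$.
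\end{proof}

The next lemma is the key step. It ties the growth of the error over one time scale to the growth of a determinant.

\begin{lemma}\label{lem:step}
There are $R$ and $\kappa_0$, depending only on $S$, such that the following holds for all $\kappa\ge\kappa_0$. Let $f$ have rank at most $S$, and let $T\ge T_0$, $\xi>0$ and $0\le k\le S$. Suppose that $\sigma_{k+1}(T)\le\xi$ and, if $k\ge1$, that $\sigma_k(T)\ge\kappa\xi$. Then there is $a\in[0,k]$ such that:
\begin{enumerate}
\item[(i)] $\sigma_{k+1}(RT)\le R^{S-k+2a+2}\xi$, and every environment $f'$ of rank at most $S$ with $\|f'-f\|_T\le\xi$ satisfies $\|f'-f\|_{RT}\le R^{S-k+2a+2}\xi$;
\item[(ii)] $\prod_{j\le k}\sigma_j(RT)/\sigma_j(T)\ge R^{a^2-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use blocks of length at most $T$. The constants $c,C$ do not depend on $R$ or $\kappa$. We choose $R$ large first and $\kappa_0$ afterwards. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\kappa\to\infty$, for fixed $S$ and $R$. If $k=0$, all $k$-dimensional objects below are absent and $\alpha=\beta=1$.

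\medskip\noindent\emph{Step 1: the reduced system.}
Let $G=(f(d_ie_j))_{i,j\le k}$ attain $V_k(T)$. For $d\in D_T$ and $e\in E_T$, define the row $p_d=(f(de_j))_j$ and the column $q_e=(f(d_ie))_i$. Cramer's rule, the Schur complement formula and Lemma~\ref{lem:minor} give
\begin{equation}\label{eq:cross}
|p_dG^{-1}|\le C,\qquad |G^{-1}q_e|\le C,\qquad |f(de)-p_dG^{-1}q_e|\le C\xi,\qquad |G^{-1}|\le\frac{C}{\kappa\xi}.
\end{equation}
Define a system of dimension $k$, and its two amplification factors, by
\[
F(w)=(f(d_iwe_j))_{i,j}\,G^{-1},\qquad \alpha=\br{F^{2R}},\qquad \beta=\br{G^{-1}F^{2R}G}.
\]

Take a minimal realization of $f$, with $x_d=\mu M(d)$ and $y_e=M(e)u$. Let $\rho$ have unit ball $\conv\{x_d:d\in D_T\}$, and let $\nu(x)=\sup_{e\in E_T}|xy_e|$. By \eqref{eq:double}, the span of the $x_d$ and the span of the $y_e$ are invariant under $M$. So $\rho$ and $\nu$ are norms, by minimality. Also, \eqref{eq:double} and Lemma~\ref{lem:basic} give $\br{M}_\rho,\br{M}_\nu\le C$.

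Let $X$ have rows $x_{d_i}$ and let $Y$ have columns $y_{e_j}$, so that $G=XY$. Then $P=YG^{-1}X$ is a projection of rank $k$. Let $Q$ be the complementary projection. By \eqref{eq:cross}, the maps $YG^{-1}$ and $X$ are bounded by $C$ between $\rho$ and $|\cdot|$. Likewise, $Y$ and $G^{-1}X$ are bounded by $C$ between $\nu$ and $|\cdot|$. Hence $P$ and $Q$ are bounded in both norms. Since $F=XMYG^{-1}$, we obtain $\br{F},\br{G^{-1}FG}\le C$ and
\begin{equation}\label{eq:top}
\br{(PMP)^t}_\rho\le C\alpha,\qquad \br{(PMP)^t}_\nu\le C\beta\qquad(t\le2R).
\end{equation}
The last two bounds in \eqref{eq:cross} give
\begin{equation}\label{eq:convert}
\nu(xQ)\le C\xi\,\rho(x),\qquad \rho(xP)\le C\nu(x)/(\kappa\xi).
\end{equation}
Consequently $\br{QMP}_\rho\le C/\kappa$.

\medskip\noindent\emph{Step 2: both diagonal blocks are stable.}
Proposition~\ref{prop:axes}, applied to $M$, gives $\br{M^t}_\rho\le Ct^S$ for all $t\ge S^2$. The function $M-QMP$ is block triangular, with diagonal blocks $PMP$ and $QMQ$. So for fixed $t$,
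\[
\br{(PMP)^t-PM^tP}_\rho=o(1),\qquad \br{(QMQ)^t-QM^tQ}_\rho=o(1).
\]
Choose a multiple $t_1$ of $R$ so large that $Ct_1^S+1\le2^{t_1/R}$. For large $\kappa$, the $t_1$-th power of each diagonal block has size at most $2^{t_1/R}$. By submultiplicativity, both blocks are $R$-stable systems on the ranges of their projections. Hence $F$ and $G^{-1}FG$ are $R$-stable too. The range of $Q$ has dimension at most $S-k$, so Proposition~\ref{prop:axes} yields
\begin{equation}\label{eq:bottom}
\br{QM^tQ}_\rho\le CR^{S-k-1}\qquad(t\le2R).
\end{equation}

\medskip\noindent\emph{Step 3: the reduced system approximates $f$.}
In $x_dM^{2R}y_e$, insert $P+Q$ in each of the $2R+1$ gaps between factors. The term that contains only $P$ equals $p_dG^{-1}F^{2R}q_e$. Grouping the other terms by the first and last gaps that contain $Q$, we get
\[
x_dM^{2R}y_e-p_dG^{-1}F^{2R}q_e=\sum_{0\le i\le j\le2R}x_d\,(PM)^i\,(QM^{j-i}Q)\,Q\,(MP)^{2R-j}\,y_e .
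\]
By \eqref{eq:top} and \eqref{eq:bottom}, the first two matrix factors contribute $C\alpha R^{S-k-1}$ in the norm $\rho$. By \eqref{eq:convert}, the next factor $Q$ passes from $\rho$ to $\nu$ and contributes $C\xi$. The last factor contributes $C\beta$ in the norm $\nu$. Summing over $i$ and $j$,
\begin{equation}\label{eq:reduce}
\br{x_dM^{2R}y_e-p_dG^{-1}F^{2R}q_e}\le C\xi R^{S-k+1}\alpha\beta .
\end{equation}

\medskip\noindent\emph{Step 4: it also approximates $f'$.}
Define primed quantities from $f'$, using the same $d_i$ and $e_j$. The differences $G'-G$, $p'_d-p_d$ and $q'_e-q_e$ have entries at most $\xi$. So $G'G^{-1}$ and $G^{-1}G'$ are within $o(1)$ of the identity. This gives the first, second and fourth bounds of \eqref{eq:cross} for $f'$. Moreover,
\begin{equation}\label{eq:start}
|(p'_dG'^{-1}-p_dG^{-1})G|=|p'_dG'^{-1}(G-G')+p'_d-p_d|\le C\xi,
\end{equation}
which gives the third bound. After \eqref{eq:cross}, Steps 1--3 did not use the choice of $G$ again. Therefore \eqref{eq:reduce} holds for $f'$.

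Applying \eqref{eq:double} to $f'-f$ gives $\br{F'G'-FG}\le C\xi$, and so $\br{(F'-F)G}\le C\xi$. In particular, $\br{F'-F}$ and $\br{G^{-1}(F'-F)G}$ are $o(1)$. Hence $\alpha'\le C\alpha$ and $\beta'\le C\beta$. Now write
\begin{align*}
p'_dG'^{-1}F'^{2R}q'_e-p_dG^{-1}F^{2R}q_e
={}&p'_dG'^{-1}F'^{2R}(q'_e-q_e)+(p'_dG'^{-1}-p_dG^{-1})F^{2R}q_e\\
&+\sum_{i<2R}p'_dG'^{-1}F'^{\,i}(F'-F)F^{2R-1-i}q_e .
\end{align*}
We have $F^tq_e=G\,(G^{-1}F^tG)\,G^{-1}q_e$. Together with \eqref{eq:start}, this bounds each term by $C\xi\alpha\beta$. We conclude that
\begin{equation}\label{eq:common}
\br{x'_dM'^{2R}y'_e-p_dG^{-1}F^{2R}q_e}\le\xi^+:=C\xi R^{S-k+1}\alpha\beta .
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
Apply Proposition~\ref{prop:axes} to $F$ on rows and to $G^{-1}FG$ on columns, each with the $\ell_1$ ball. Write the two values of $s_1$ as $R^{a_1}$ and $R^{a_2}$, and put $a=(a_1+a_2)/2$. If $k=0$, put $a=0$. For large $R$ we have $a\in[0,k]$ and $2\xi^+\le R^{S-k+2a+2}\xi$.

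Represent each $m\in\cX_{RT}$ by signed weights on $R$ blocks, and let $z\in Z(F^R)$ be the corresponding matrix. Associate the row $p_dG^{-1}z$ with the prefix $dm$, and the column $G^{-1}zq_e$ with the suffix $me$. By \eqref{eq:common}, the value of $f'$ on such a prefix and suffix is within $\xi^+$ of the product of the row, $G$ and the column. This approximation has rank at most $k$. It is the same for every $f'$, including $f$ itself. This proves (i).

For (ii), note that $p_{d_i}G^{-1}$ and $G^{-1}q_{e_j}$ are the coordinate vectors, and that a determinant over a convex hull is maximized at generators. By \eqref{eq:volume}, there are $k$ prefixes in $D_T\cX_{RT}$ and $k$ suffixes in $\cX_{RT}E_T$ whose associated rows and columns form matrices $B_1$ and $B_2$ with
\[
|\det B_1|\ge cR^{a_1^2/2},\qquad|\det B_2|\ge cR^{a_2^2/2}.
\]
The entries of $B_1$ and $B_2$, and hence those of their inverses, are bounded in terms of $S$ and $R$. Since $\xi^+|G^{-1}|=o(1)$, the corresponding submatrix of $f$ equals $B_1G(\mathrm{Id}+o(1))B_2$. Thus $V_k(2RT)\ge cR^{a^2}V_k(T)$. Finally, $V_k(2RT)\le CV_k(RT)$ by \eqref{eq:double}. For large $R$, Lemma~\ref{lem:minor} gives (ii).
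\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
We prove the bound for $K\le S^2$ with $9$ in place of $11$. For larger $K$, the learner stops after $S^2$ rounds, and $2S\theta_{S^2}\le2$ gives the stated bound.

Take $R$ from Lemma~\ref{lem:step}, and let $\kappa>\max\{1,\kappa_0\}$ be a large constant. Let $n$ be the rank of the true environment $f$. In round $r$, the elements of $D$ and $E$ have length at most $(r-1)T_I$. Hence every episode has length at most $2KT_I\le H$. Apply Lemma~\ref{lem:fit} in each round with $\delta'=\delta/K$ and an accuracy $\eta$ chosen below. We work on the event that all $K$ fits succeed.

\medskip\noindent\emph{The error in one round.}
Fix a round, with its sets $D$ and $E$. Let $\mathcal C$ be the set of environments $f'$ of rank at most $S$ with $\|f'-f\|_{T_0}\le\eta$. Since $D$ and $E$ only grow, $\mathcal C$ contains the fit of this round and all later fits. Define
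\[
\eta_i=\max\Big\{\eta,\ \sup_{f'\in\mathcal C}\|f'-f\|_{T_i}\Big\},\qquad
\bar\eta_i=\min_{0\le k\le n}\ \kappa^k\max\{\eta_i,\sigma_{k+1}(T_i)\}.
\]
As $\sigma_{n+1}=0$, we have $\eta_i\le\bar\eta_i\le\kappa^S\eta_i$. Let $k_i$ attain the minimum, and put $\xi_i=\max\{\eta_i,\sigma_{k_i+1}(T_i)\}$. If $k_i\ge1$, comparison with $k_i-1$ shows that $\sigma_{k_i}(T_i)\ge\kappa\xi_i$.

Lemma~\ref{lem:step} therefore applies and provides $a_i\in[0,k_i]$. Put $L_i=2a_i-k_i$. Part (i) gives $\bar\eta_{i+1}\le R^{S+2+L_i}\bar\eta_i$, and hence
\begin{equation}\label{eq:error}
\eta_I\le C\eta\,R^{I(S+2)+\sum_{i<I}L_i}.
\end{equation}

\medskip\noindent\emph{The progress in one round.}
Let $\sigma_j^+$ be the value of $\sigma_j(T_0)$ after Step 3 has enlarged $D$ and $E$. For $i<I$ and $j\le k_i$, part (i) also gives
\[
\sigma_j(T_{i+1})\ge\kappa\xi_i\ge\kappa R^{-2S-2}\eta_{i+1}.
\]
By Lemma~\ref{lem:minor}, the $j\times j$ submatrix of $\hat f$ selected at scale $T_{i+1}$ is at distance at least $c(\sigma_j(T_{i+1})-\eta_{i+1})$ from the singular matrices. The same submatrix of $f$ differs from it by at most $\eta_{i+1}$. For large $\kappa$ it follows that $\sigma_j^+\ge c\,\sigma_j(T_{i+1})$. Applying this to the last $i$ with $k_i\ge j$, and using monotonicity, we get
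\begin{equation}\label{eq:capture}
\log_R\frac{\sigma_j^+}{\sigma_j(T_0)}\ \ge\sum_{i<I:\ k_i\ge j}\log_R\frac{\sigma_j(T_{i+1})}{\sigma_j(T_i)}\ -C\qquad(j\le n).
\end{equation}
All these $\sigma_j$ are positive, because the $x_d$ and the $y_e$ each span $\mathbb R^n$.

For a parameter $\ell>0$, define nonincreasing weights and a potential by
\[
\omega_j=\frac1{\max\{j,4\ell\}}\le1,\qquad \Psi=\sum_{j=1}^n\omega_j\log_R\sigma_j(T_0).
\]
We have $k_iL_i\le a_i^2$ and $L_i\le a_i\le\ell+a_i^2/(4\ell)$. So $L_i\le\ell+\omega_{k_i}a_i^2$ when $k_i\ge1$, while $L_i=0$ when $k_i=0$. By \eqref{eq:capture} and part (ii), the increase $\Delta\Psi$ in this round is at least $\sum_{i:k_i\ge1}\omega_{k_i}(a_i^2-1)-C$. Consequently
\begin{equation}\label{eq:progress}
\sum_{i<I}L_i\le I(\ell+1)+\Delta\Psi+C .
\end{equation}

\medskip\noindent\emph{The total progress.}
Initially $D_{T_0}=E_{T_0}=\cX_{T_0}$. After $K$ updates, both sets lie in $\cX_H$. Apply Proposition~\ref{prop:axes} to $M$, with blocks of length at most $T_0$ and with $H$ in place of $R$. It shows that the convex hull of the $x_d$ grows by a factor of at most $CH^S$ in every direction, and by at most $CH^{S^2/2}$ in volume. The same holds for the $y_e$.

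So each $\sigma_j(T_0)$ grows by a factor of at most $CH^{2S}$, and their product grows by at most $CH^{S^2}$. Since $\log_RH\le I+C$, the total increase of $\Psi$ is at most $\Omega I+C$, where
\[
\Omega=\min\Big\{\frac{S^2}{4\ell},\ 2S\sum_{j=1}^S\omega_j\Big\}.
\]
Some round therefore has $\Delta\Psi\le\Omega I/K+C$. For that round, \eqref{eq:error} and \eqref{eq:progress} give
\[
\eta_I\le C\eta\,H^{S+3+\ell+\Omega/K}.
\]

The choice $\ell=S/(2\sqrt K)$ gives $\ell+\Omega/K\le S/\sqrt K$. For $K\ge8$ we may instead choose $\ell=2S/K$. Comparison with an integral then gives $\sum_j\omega_j\le1+\ln(K/8)$, so $\ell+\Omega/K\le2S\ln K/K$. For $K<8$, the minimum in \eqref{eq:theta} is its first term. In all cases, some round satisfies $\eta_I\le C\eta H^{S(1+\theta_K)+3}$.

\medskip\noindent\emph{The sample size.}
The last fit $\hat f$ lies in the set $\mathcal C$ of that round. Since $H\le CT_I$, a constant number of applications of \eqref{eq:double} gives $|\hat f(m)-f(m)|\le C\eta_I$ for all $m\in\cX_H$. The value of any policy is $Hf(m)$ for some $m\in\cX_H$ that does not depend on $f$. The output policy thus loses at most $C\eta H^{S(1+\theta_K)+4}$, and we choose $\eta$ to make this at most $\eps$.

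Over all rounds there are at most $C(\ln H)^2$ triples $(d,e,t)$. By Lemma~\ref{lem:fit}, the total number of episodes is at most
\[
C\eta^{-2}(\ln H)^2\big(O\ln(2O)+\ln(H/\delta)\big)\le C\,O\ln(2O)\,H^{2S(1+\theta_K)+9}\ln(2/\delta)/\eps^2,
\]
where $C$ now depends on $S$ and $A$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Fix $S\ge6$ and let $H\to\infty$. By Theorems~\ref{thm:lb} and~\ref{thm:ub}, the limit points of $\ln N_\infty/\ln H$ lie in $[2S-8,2S+11]$. Those of $\ln N_K/\ln H$ are at most $2S(1+\theta_K)+11$. They are at least $4S-12$ for $K=1$ and at least $8S/3-14$ for $K=2$. Also $N_K\ge N_\infty$. Dividing and letting $S\to\infty$ proves the first statement. The second follows because $S\theta_K\le1$ when $K\ge8S\ln S$.
\end{proof}

\end{document}
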